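# Discrimination via Adversarial Attribute Neighbourhoods: The Global Minimizers of RL-RAAN

Claude

*Autonomous unpublished manuscript*

## Abstract

The RL-RAAN loss of Qi et al. (2022) weights each sample by its softmax similarity to same-class samples from the other sensitive group, and trains the encoder through these weights. Its purpose is a fairer representation and a fairer classifier. We determine what this loss selects at its optimum, and find that it creates discrimination even when the sensitive attribute is independent of the features and the label.

If at most half of the inputs are uninformative and the rest reveal their label, then at every temperature, every minimizer of the zero-one objective decides the uninformative inputs by the attribute alone. At low temperature this extends to informative inputs and to cross-entropy. For fully overlapping classes we compute the exact decay rate of the optimal loss and find a phase transition. With any two distinct Gaussian classes, the two groups are driven to antipodal embeddings as the temperature tends to zero. If each class has more than twice the variance of the other in some direction, the prediction converges to the attribute itself, up to sign. The factor two is sharp.

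## 1 Introduction

Reweighting is a common way to reduce the disparity of a classifier between sensitive groups. Qi et al. (2022) proposed weights that come from the representation. Each sample acts as an anchor and spreads one unit of weight over its adversarial attribute neighbourhood (AAN), which consists of the samples with the same label and a different attribute. The spreading is a softmax of embedding similarities at temperature $\tau$. The weighted loss is called RAAN, and it is called RL-RAAN when the encoder is trained too.

They prove that their optimizer, SCRAAN, reaches approximate stationary points, and they report improved fairness on benchmarks. Their analysis does not say which models have a small loss. This leaves two questions: *If the data contain no bias, is the minimizer of RL-RAAN fair? If not, which property of the data decides what it learns?*

A toy example shows the mechanism. Suppose that in both groups 60% of the inputs reveal their label and 40% carry no information. Embed each input at one of two opposite points according to its prediction, and take $\tau=0.5$.

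| Rule on uninformative inputs | Error | Equalized odds difference | RL-RAAN (zero-one loss) |
|---|---|---|---|
| Toss a fair coin | 0.2 | 0 | 0.190 |
| Accept one group, reject the other | 0.2 | 0.8 | 0.006 |

Under the coin, a misclassified sample has misclassified neighbours in the other group, and they give it weight. Under the second rule, all false negatives are in one group and all false positives are in the other. No error has a similar neighbour, so the errors almost vanish from the loss. We show that this effect governs the global optimum over all encoders and heads. Our contributions are as follows.

- We prove a distribution-free barrier. A loss much smaller than $e^{-1/\tau}$ forces the equalized odds difference to be close to the largest value that the error rate allows (Theorem 1).
- We identify the global minimizers for partly separable classes. They decide every uncertain input by the attribute. This holds at every temperature in the toy model (Theorem 2), and below an explicit temperature in general (Theorem 3).
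- For fully overlapping classes, we compute the exact exponent of the optimal loss. We prove that the representation separates the groups, and locate a threshold at which the limiting equalized odds difference jumps from 0 to its maximum 2 (Theorem 4 and Corollary 1).

## 2 Related Work

**Neighbourhood Reweighting.** RAAN builds on representation neutralization (Du et al., 2021), and its pairwise weights have the form used in neighbourhood components analysis (Goldberger et al., 2004). We know of no earlier description of the minimizers of RL-RAAN.

**Fairness Surrogates.** Relaxations of criteria such as equalized odds (Hardt et al., 2016) can be satisfied by unfair classifiers (Wu et al., 2019; Lohaus et al., 2020; Yao et al., 2023). Song et al. (2026) study the consistency of surrogate losses for fair classification. The known counterexamples show that a small surrogate value need not imply fairness. Our conclusion for RL-RAAN is stronger: when some error is unavoidable, a small enough value implies unfairness.

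**Disparate Treatment.** Lipton et al. (2018) and Lohaus et al. (2022) show that models trained for demographic parity can reconstruct and use the attribute. There the attribute offsets a disparity present in the data, whereas here the groups may be identical. Unequal treatment of identical groups also appears in the equilibria of Coate and Loury (1993), but it arises there from strategic responses, which our setting does not have.

**Selective Classification.** Giving negligible weight to hard inputs resembles abstention (Chow, 1970), which can magnify group disparities (Jones et al., 2021). The construction for Theorem 4 borrows an idea from finite-memory hypothesis testing (Hellman and Cover, 1970): rely only on rare observations with extreme likelihood ratios.

## 3 The RL-RAAN Loss and Its Barrier

### 3.1 Notations

Labels $y$ and attributes $a$ take values in $\{+1,-1\}$. Let $\mu_{y,a}$ be the law of the features $x$ given $(y,a)$. The data are *unbiased* if $a$ is independent of $(x,y)$, and then we write $\mu_y=\mu_{y,a}$.

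A *model* consists of a measurable encoder $z(x,a)\in\mathbb R^d$ and a measurable real-valued head $H$. As in the analysis of Qi et al. (2022), $\|z\|=1$. The notation $z(x,a)$ means that the attribute is part of the input or can be read from it. The prediction is $\hat y=+1$ if $H(z)>0$, and $\hat y=-1$ otherwise. Put
$$
r_{y,a}=\mu_{y,a}(\hat y\ne y),\qquad \mathrm{Err}=\frac14\sum_{y,a}r_{y,a},\qquad \Delta\mathrm{EO}=\sum_y|r_{y,+}-r_{y,-}|.
$$
Always $\Delta\mathrm{EO}\le\min\{2,4\,\mathrm{Err}\}$. The demographic parity difference $\Delta\mathrm{DP}$ is the absolute difference between the groups' rates of positive predictions.

### 3.2 RL-RAAN Objective

Let $K=e^{2/\tau}$. For an anchor $x'$ in group $-a$ and a neighbour $x$ in group $a$, define
$$
k_a(x',x)=\exp\Big(\frac{1+z(x',-a)^\top z(x,a)}{\tau}\Big)\in[1,K].
$$
The added 1 cancels in the softmax. The kernel is symmetric, in the sense that $k_a(x',x)=k_{-a}(x,x')$. For a loss $\ell$, the normalizer and the AAN loss of a class-$y$ anchor are
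$$
Z_{y,a}(x')=\int k_a(x',x)\,d\mu_{y,a}(x),\qquad 
m_{y,a}(x')=\frac{\int k_a(x',x)\,\ell(x,y,a)\,d\mu_{y,a}(x)}{Z_{y,a}(x')}.
$$
The objective is
$$
\mathrm{RAAN}=\frac14\sum_{y,a}M_{y,a},\qquad M_{y,a}=\int m_{y,a}\,d\mu_{y,-a}. \tag{1}
$$
For empirical measures this is the objective in Equation (4) of Qi et al. (2022). RL-RAAN minimizes it over both $z$ and $H$, and we denote the infimum by $\mathrm{RAAN}^*$.

We write $\mathrm{RAAN}_{01}$ when $\ell=\mathbb I(\hat y\neq y)$, and $\mathrm{RAAN}_{\rm CE}$ when $\ell=\log(1+e^{-yH(z)})$. Since an error costs at least $\log2$,
$$
\mathrm{RAAN}_{\rm CE}\ge\log 2\cdot \mathrm{RAAN}_{01}. \tag{2}
$$
If $H(z)=\hat y\log K$, the cross-entropy equals $\log(1+1/K)+\mathbb I(\hat y\ne y)\log K$. For such a head,
$$
\mathrm{RAAN}_{\rm CE}\le\frac2\tau\,\mathrm{RAAN}_{01}+\frac1K. \tag{3}
$$

At $\tau=\infty$, (1) is the group-balanced risk. On unbiased data its optimal cross-entropy score is $\log(d\mu_+/d\mu_-)$ for both groups, so $\Delta\mathrm{EO}=\Delta\mathrm{DP}=0$.

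### 3.3 A Barrier for Equalized Odds

**Theorem 1.** *For every distribution, dimension, temperature and model,*
$$
\mathrm{RAAN}_{01}\ \ge\ e^{-1/\tau}\Big(\mathrm{Err}-\frac{\Delta\mathrm{EO}}4\Big)^{3/2}.
$$

**Remark:** A classifier with equalized odds and a fixed positive error has loss at least of order $e^{-1/\tau}$. This exponent is attained, by Theorem 4(d) with $\lambda=2$. The discriminatory rule in the toy example has loss of order $e^{-2/\tau}$.

## 4 Global Minimizers of RL-RAAN

All lower bounds below allow arbitrary heads and dimensions. All matching constructions use a linear head and at most four embedding points. The conclusions therefore hold in any model class that contains these constructions. Proofs are in the Appendix.

### 4.1 Partly Separable Classes

**Assumption 1.** There are $\delta\in(0,1/2]$, $L\ge1$ and a set $\mathcal U_a$ of *uncertain* inputs for each group such that, for all $y$ and $a$:

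- (a) $\alpha_{y,a}:=\mu_{y,a}(\mathcal U_a)\in[\delta,1-\delta]$;
- (b) $\mu_{y,a}\le L\mu_{-y,a}$ on $\mathcal U_a$;
- (c) $\mu_{+,a}$ and $\mu_{-,a}$ are mutually singular outside $\mathcal U_a$.

Inputs outside $\mathcal U_a$ determine their label, and we call them *clean*. For $s\in\{\pm1\}$, the *attribute rule* with sign $s$ predicts the true label on clean inputs and predicts $sa$ on $\mathcal U_a$. Its *two-point model* has $z=\hat y\,v$ for a unit vector $v$, with head $H(z)=(\log K)\,v^\top z$.

**Theorem 2.** *Suppose Assumption 1 holds with $L=1$ and all $\alpha_{y,a}=\alpha$. Let $e^{1/\tau}\ge\alpha/(1-\alpha)$, which is true for every $\tau>0$ when $\alpha\le1/2$. Then in every dimension*
$$
\mathrm{RAAN}^*_{01}=\frac{\alpha}{2\big(\alpha+(1-\alpha)e^{2/\tau}\big)}.
$$
*A model is a minimizer if and only if, almost everywhere, its predictions follow an attribute rule and $z=\hat y\,v$ for some unit vector $v$.*

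**Remark:** On unbiased data every minimizer has $\Delta\mathrm{DP}=\alpha$ and $\Delta\mathrm{EO}=2\alpha=4\,\mathrm{Err}$. Adding a nonnegative multiple of $\mathrm{Err}$ to the objective does not change the minimizers, because they already attain the least error $\alpha/2$.

In Theorem 2 the attribute only breaks ties. The next theorem shows that it also overrides real evidence.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) If $e^{2/\tau}>8L^3/\delta^5$, then $\mathrm{RAAN}_{01}$ attains its minimum, and every minimizer follows an attribute rule almost everywhere.*

*(b) For any $\tau$, every model with $\mathrm{RAAN}_{\rm CE}\le2\,\mathrm{RAAN}^*_{\rm CE}$ has a sign $s$ such that, for all $y$ and $a$,*
$$
\mu_{y,a}(\hat y\ne sa\mid\mathcal U_a)\le \frac{288L^3}{\delta^5}\Big(1+\frac1\tau\Big)^2e^{-2/\tau}.
$$

**Remark:** Part (a) covers $\delta=0.1$ and $L=5$ at $\tau=0.1$, a temperature in the tuning grid of Qi et al. (2022). Likelihood ratios as large as 5 are then ignored in favour of the attribute.

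### 4.2 Fully Overlapping Classes

Without clean inputs, the outcome depends on how reliable the rare, nearly clean inputs are. This is measured by the Neyman–Pearson function
$$
\beta_y(t)=\inf\Big\{\int\psi\,d\mu_{-y}:\ 0\le\psi\le1,\ \int\psi\,d\mu_y\ge t\Big\}.
$$

**Assumption 2.** The data are unbiased, and $\mu_+,\mu_-$ are atomless and mutually absolutely continuous. As $t\to0$, $\beta_y(t)=t^{\lambda_y+o(1)}$ with $\lambda_y\in[1,\infty)$. We put $\lambda=\min_y\lambda_y$ and $\Lambda=\max_y\lambda_y$, and require $\Lambda>1$.

A family of models indexed by $\tau\to0$ is *rate-optimal* if $\log\mathrm{RAAN}/\log\mathrm{RAAN}^*\to1$. In the results below, this includes every family within a constant factor of the infimum. Probabilities refer to $x\sim\bar\mu=(\mu_++\mu_-)/2$, separately in each group.

**Theorem 4.** *Suppose Assumption 2 holds and $d\ge2$. For both losses, as $\tau\to0$,*
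$$
\mathrm{RAAN}^*=\exp\Big(-\frac{2\kappa+o(1)}{\tau}\Big),\qquad
\kappa=\begin{cases}\dfrac{\lambda}{\lambda+2},&\lambda>2,\\[3mm] \min\Big\{\dfrac12,\ \dfrac{\lambda\Lambda-1}{\lambda\Lambda+\lambda}\Big\},&\lambda\le2.\end{cases}
$$
*Moreover:*

*(a) Every rate-optimal family has unit vectors $v_\tau$ such that $\|z(x,a)-a\,v_\tau\|\to0$ in probability.*

*(b) If $\lambda>2$, every rate-optimal family has signs $s_\tau$ such that $\hat y=s_\tau a$ with probability tending to one. Hence $\Delta\mathrm{EO}\to2$, $\Delta\mathrm{DP}\to1$ and $\mathrm{Err}\to1/2$.*

*(c) If $\lambda<\min\{2,\Lambda\}$, every rate-optimal family has signs $s_\tau$ such that $\hat y=s_\tau$ with probability tending to one. Hence $\Delta\mathrm{EO}\to0$ and $\mathrm{Err}\to1/2$.*

*(d) If $\lambda\le2$, some rate-optimal family has predictions that do not depend on $a$.*

**Remark:** The construction places the two groups at opposite poles. It then moves a vanishing fraction of very easy inputs from each group to the pole of the other group. These few inputs receive almost all the weight.

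## 5 Case Study: Gaussian Classes

**Corollary 1.** *Let the data be unbiased, let $\mu_+\neq\mu_-$ be Gaussians with positive definite covariances $\Sigma_+,\Sigma_-$, and let $d\ge2$. The following hold for both losses.*

*(a) If $\Sigma_+\ne\Sigma_-$, Theorem 4 applies with*
$$
\lambda_y=\max\Big\{1,\ \max_{w\ne0}\frac{w^\top\Sigma_yw}{w^\top\Sigma_{-y}w}\Big\}.
$$

*(b) If $\Sigma_+=\Sigma_-$ and the means are at Mahalanobis distance $D$, then $\mathrm{RAAN}^*=\exp(-(2D+o(1))/\sqrt\tau)$, and the conclusion of Theorem 4(a) holds.*

Thus for every pair of distinct Gaussian classes, a linear function of the optimal representation recovers the attribute with probability tending to one.

To see the threshold, take $\Sigma_+=\mathrm{diag}(4,1)$ and $\Sigma_-=\mathrm{diag}(1,t)$ with $t\ge1$, so that $\lambda_+=4$ and $\lambda_-=t$. The Bayes classifier is perfectly fair for every $t$. As $\tau\to0$, the RL-RAAN classifier becomes constant if $t<2$. If $t>2$, it accepts one group and rejects the other.

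## 6 Conclusion

Training the encoder through AAN weights rewards a model for making its errors unlike anything in the other group. At the optimum, this can create the largest possible disparity from data that contain none.

These results concern global and near-global optima with a binary attribute that is readable from the input. They do not describe the iterates of SCRAAN or the variant with a frozen encoder, so they do not contradict the reported experiments. They do show that the fairness seen there is not guaranteed by minimizing the objective. It remains open whether gradient training reaches these optima, and what the cross-entropy optimum is at high temperature.

## References

- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inform. Theory*, 1970.
- S. Coate and G. Loury. Will affirmative-action policies eliminate negative stereotypes? *American Economic Review*, 1993.
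- M. Du, S. Mukherjee, G. Wang, R. Tang, A. Awadallah and X. Hu. Fairness via representation neutralization. *NeurIPS*, 2021.
- J. Goldberger, S. Roweis, G. Hinton and R. Salakhutdinov. Neighbourhood components analysis. *NIPS*, 2004.
- M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NIPS*, 2016.
- M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- E. Jones, S. Sagawa, P. W. Koh, A. Kumar and P. Liang. Selective classification can magnify disparities across groups. *ICLR*, 2021.
- Z. Lipton, A. Chouldechova and J. McAuley. Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*, 2018.
- M. Lohaus, M. Perrot and U. von Luxburg. Too relaxed to be fair. *ICML*, 2020.
- M. Lohaus, M. Kleindessner, K. Kenthapadi, F. Locatello and C. Russell. Are two heads the same as one? Identifying disparate treatment in fair neural networks. *NeurIPS*, 2022.
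- Q. Qi, S. Ardeshir, Y. Xu and T. Yang. Fairness via adversarial attribute neighbourhood robust learning. arXiv:2210.06630, 2022.
- C. Song, Y. Yang, X. Chang, X. Lu and Y. Liu. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613, 2026.
- Y. Wu, L. Zhang and X. Wu. On convexity and bounds of fairness-aware classification. *WWW*, 2019.
- W. Yao et al. Understanding fairness surrogate functions in algorithmic fairness. arXiv:2310.11211, 2023.

## Appendix

Throughout, $m_{y,a}$ and $M_{y,a}$ refer to the zero-one loss, and $\rho=\mathrm{RAAN}_{01}$. In lower bounds we allow $\hat y$ to be any measurable function of $(x,a)$, which only enlarges the set of models. Define
$$
\phi(r)=\frac{r}{r+(1-r)K}.
$$
This function is strictly increasing and convex on $[0,1]$.

### A.1 Proof of Theorem 1

We use the following lemma, which is proved afterwards.

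**Lemma 1.** *For all $y$ and $a$:*

*(a) $M_{y,a}\ge\phi(r_{y,a})$;*

*(b) $J_{y,a}:=\int Z_{y,a}(x')\,\mathbb I(\hat y(x',-a)\ne y)\,d\mu_{y,-a}(x')\le K M_{y,-a}$;*

*(c) $K\,M_{y,a}M_{y,-a}\ge r_{y,a}\,r_{y,-a}^2$.*

Let $\underline r_y=\min_a r_{y,a}$. By (c) and the AM–GM inequality, $M_{y,+}+M_{y,-}\ge2K^{-1/2}\underline r_y^{3/2}$. Convexity then gives
$$
\rho\ge K^{-1/2}\,\frac{\underline r_+^{3/2}+\underline r_-^{3/2}}2\ge K^{-1/2}\Big(\frac{\underline r_++\underline r_-}2\Big)^{3/2}.
$$
Finally, $(\underline r_++\underline r_-)/2=\mathrm{Err}-\Delta\mathrm{EO}/4$. ∎

#### A.1.1 Proof of Lemma 1

(a) For every anchor, the misclassified neighbours have kernel mass at least $r_{y,a}$. The other neighbours have kernel mass at most $(1-r_{y,a})K$.

(b) In $M_{y,-a}$, bound the denominator $Z_{y,-a}$ by $K$. By symmetry of the kernel and Fubini's theorem, the remaining double integral is $J_{y,a}$.

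(c) Assume $r_{y,-a}>0$, since otherwise there is nothing to prove. We have $m_{y,a}\ge r_{y,a}/Z_{y,a}$. Keeping only the misclassified anchors and applying Cauchy–Schwarz,
$$
M_{y,a}\ge r_{y,a}\int\frac{\mathbb I(\hat y(x',-a)\ne y)}{Z_{y,a}(x')}\,d\mu_{y,-a}(x')\ge \frac{r_{y,a}\,r_{y,-a}^2}{J_{y,a}}.
$$
Now apply (b). ∎

### A.2 Proof of Theorem 2

**The two-point model.** Under Assumption 1, the attribute rule errs in group $a$ only on the uncertain inputs of class $-sa$. Every anchor of this class in group $-a$ is predicted $-sa$. It therefore has kernel 1 with these errors and kernel $K$ with the other neighbours. The zero-one objective equals
$$
\rho_s=\frac14\sum_a\phi(\alpha_{-sa,a})\le\frac1{2\delta K}. \tag{4}
$$
In Theorem 2 this is $\phi(\alpha)/2$, the claimed value.

**Setting up the lower bound.** Put $c=1-\alpha$ and $N=\alpha+cK$. The hypothesis $c\sqrt K\ge\alpha$ gives
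$$
cN\ge c\alpha+\alpha^2=\alpha,\qquad N\ge2\alpha. \tag{5}
$$
Correcting the predictions on a positive mass of clean inputs, with $z$ fixed, strictly decreases $\rho$. So assume that all clean inputs are classified correctly.

Since $L=1$, we have $\mu_{y,a}=C_{y,a}+A_a$, where $C_{y,a}$ is the clean part and $A_a$ does not depend on $y$. Let $A_{y,a}$ be the part of $A_a$ predicted $y$, and let its mass be $q_{y,a}\alpha$. Thus $q_{+,a}+q_{-,a}=1$. For an anchor $x'$ in group $-a$, put
$$
U_y=\int k_a(x',\cdot)\,dA_{y,a},\qquad W_y=\int k_a(x',\cdot)\,dC_{y,a}\in[c,cK],\qquad T=U_++U_-\ge\alpha.
$$
Then $m_{y,a}=U_{-y}/(T+W_y)$, and
$$
4\rho=\sum_{y,a}\int m_{y,a}\,dC_{y,-a}+\sum_{y,a}\int(m_{+,a}+m_{-,a})\,dA_{y,-a}. \tag{6}
$$

**Clean anchors.** Let $r=q_{-y,a}\alpha$. Since $U_y+W_y\le(1-r)K$,
$$
m_{y,a}\ge \frac{U_{-y}}{U_{-y}+(1-r)K}.
$$
The right side is concave in $U_{-y}\in[r,rK]$, with endpoint values $\phi(r)$ and $r$. For $r>0$ its chord has slope $(1-r)/(r+(1-r)K)$, which is at least $c/N$ because $r\le\alpha$. Hence
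$$
m_{y,a}\ge\phi(r)+\frac cN(U_{-y}-r),
$$
and this is trivial for $r=0$.

The integral of $U_{-y}-r$ against $C_{y,-a}$ is $\iint(k_a-1)\,dA_{-y,a}\,dC_{y,-a}$. By symmetry of the kernel, we may regard the uncertain input in this integral as the anchor. Summing and renaming $(y,a)$ as $(-y,-a)$, the first sum in (6) is at least
$$
c\sum_{y,a}\phi(q_{y,a}\alpha)+\sum_{y,a}\int\frac cN(W_{-y}-c)\,dA_{y,-a}. \tag{7}
$$

**Uncertain anchors.** Take an anchor in group $-a$ with prediction $y$. Put
$$
S=T+cK\ge N,\qquad B=q_{y,a}\alpha(cK-W_{-y})\in[0,\alpha cK].
$$
Using $W_\pm\le cK$ and $U_y\ge q_{y,a}\alpha$,
$$
m_{+,a}+m_{-,a}\ge\frac{U_{-y}}S+\frac{U_y}{T+W_{-y}}=\frac TS+\frac{U_y(cK-W_{-y})}{S(T+W_{-y})}\ge1-\frac{cK}S+\frac B{S^2}.
$$
For fixed $B$, the last expression has derivative $(cKS-2B)/S^3$ in $S$. By (5) this is nonnegative for $S\ge N$, so the expression is at least $\phi(\alpha)+B/N^2$. Also by (5), $c/N\ge q_{y,a}\alpha/N^2$. Adding the term from (7) therefore eliminates $W_{-y}$:
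$$
m_{+,a}+m_{-,a}+\frac cN(W_{-y}-c)\ge\phi(\alpha)+q_{y,a}\frac{\alpha c(K-1)}{N^2}. \tag{8}
$$

**Summing.** Let $\Gamma=\alpha^2c(K-1)/N^2>0$. For $q\in[0,1]$,
$$
c\,\big(q\phi(\alpha)-\phi(q\alpha)\big)=\frac{c\,\alpha^2(K-1)\,q(1-q)}{N\big(N+(1-q)\alpha(K-1)\big)}\le\Gamma q(1-q), \tag{9}
$$
with strict inequality if $0<q<1$. Write $p=q_{+,+}$ and $p'=q_{+,-}$. Combining (6)–(9),
$$
\begin{aligned}
4\rho&\ge2\phi(\alpha)+2\Gamma\big[pp'+(1-p)(1-p')-p(1-p)-p'(1-p')\big]\\
&=2\phi(\alpha)+2\Gamma(p+p'-1)^2 .
\end{aligned}
$$
This proves the lower bound. Equality requires $p,p'\in\{0,1\}$ and $p+p'=1$, so the predictions follow an attribute rule.

**The encoder.** At a minimizer, equality must now hold in Lemma 1(a) for $y=-sa$ and both $a$. Almost every anchor of that class then has kernel 1 with the errors and kernel $K$ with the other neighbours. Thus the class-$(-sa)$ inputs of group $-a$ and the clean class-$(-sa)$ inputs of group $a$ share one point $v_a$, while $\mathcal U_a$ is mapped to $-v_a$. The set $\mathcal U_{-a}$ is mapped both to $v_a$ and to $-v_{-a}$, so $v_{-a}=-v_a$. Hence $z=\hat y\,v$ for a single unit vector $v$. ∎

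### A.3 Proof of Theorem 3

Put $b=\delta/(2L)$. We use the following lemma, which is proved afterwards.

**Lemma 2.** *If $4K\rho^2<b^3$, there is a sign $s$ such that $\varepsilon_a:=r_{sa,a}$ satisfies, for all $y$ and $a$,*
$$
b^2\varepsilon_a\le K M_{sa,a}M_{sa,-a}\le4K\rho^2,\qquad \mu_{y,a}(\mathcal U_a\cap\{\hat y\ne sa\})\le L\varepsilon_a .
$$

(a) Consider any model with $\rho\le\min_s\rho_s$. By (4) and the hypothesis on $K$, $4K\rho^2\le1/(\delta^2K)<b^3$. Lemma 2 applies, and $M_{sa,-a}\le4\rho\le2/(\delta K)$. Therefore
$$
M_{sa,a}\ge\frac{\delta^3}{8L^2}\,\varepsilon_a .
$$
Lemma 2 also gives $r_{-sa,a}\ge\alpha_{-sa,a}-L\varepsilon_a$. Moreover, $\phi'(r)=K/(r+(1-r)K)^2\le1/(\delta^2K)$ for $r\le1-\delta$. By Lemma 1(a) and convexity,
$$
M_{-sa,a}\ge\phi(\alpha_{-sa,a})-\frac{L}{\delta^2K}\,\varepsilon_a.
$$
Summing over $a$,
$$
4\rho\ge4\rho_s+\Big(\frac{\delta^3}{8L^2}-\frac L{\delta^2K}\Big)(\varepsilon_++\varepsilon_-).
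$$
The coefficient is positive, so $\varepsilon_\pm=0$ and $\rho=\rho_s$. Hence the better two-point model is a minimizer, and every minimizer predicts $sa$ on $\mathcal U_a$. A positive mass of errors on clean inputs would give $r_{-sa,a}>\alpha_{-sa,a}$ for some $a$. Lemma 1(a) would then give $\rho>\rho_s$, a contradiction.

(b) By (3) and (4), $\mathrm{RAAN}^*_{\rm CE}\le(1+1/\tau)/(\delta K)$. By (2), the given model has $\rho\le3(1+1/\tau)/(\delta K)$. Therefore
$$
\eta:=\frac{4K\rho^2}{b^3}\le\frac{288L^3(1+1/\tau)^2}{\delta^5K}.
$$
If $\eta\ge1$, the claim is trivial. Otherwise Lemma 2 gives $\varepsilon_a\le\eta b$, so the conditional probability is at most $L\eta b/\delta=\eta/2$. ∎

#### A.3.1 Proof of Lemma 2

By Assumption 1, $r_{+,a}+r_{-,a}\ge\mu_{+,a}(\mathcal U_a)/L\ge2b$. So each group $a$ has a class $y_a$ with $r_{y_a,a}\ge b$. By AM–GM, $M_{y,+}M_{y,-}\le4\rho^2$ for each $y$.

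If $y_+=y_-$, Lemma 1(c) would give $b^3\le4K\rho^2$. Hence $y_a=-sa$ for some sign $s$, and $r_{sa,-a}\ge b$. Lemma 1(c) with $y=sa$ gives the first claim. The set in the second claim has $\mu_{sa,a}$-measure at most $\varepsilon_a$, and Assumption 1(b) handles the other class. ∎

### A.4 Proof of Theorem 4

**Construction.** We use the Neyman–Pearson lemma in the following form. For atomless, mutually absolutely continuous laws, $\beta_y(t)$ is attained by the indicator of a set of $\mu_y$-measure $t$. For some $c$, this set lies between $\{d\mu_y/d\mu_{-y}>c\}$ and $\{d\mu_y/d\mu_{-y}\ge c\}$.

Given masses $t_{y,a}\to0$, let $T_{y,a}$ be these sets, and call their members *tokens*. Since $\mu_+\ne\mu_-$, for small masses we may take $T_{y,a}\subset\{d\mu_y/d\mu_{-y}>1\}$. Then $T_{+,a}$ and $T_{-,a}$ are disjoint. The remaining inputs of group $a$ form its *bulk*.

Choose a label $b_a$ for each group. On $T_{y,a}$, set $\hat y=y$ and $\sigma=-a$. On the bulk, set $\hat y=b_a$ and $\sigma=a$. For $\tau<1$ let
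$$
z=\sqrt{1-\tau}\,\sigma e_1+\sqrt\tau\,\hat y\,e_2 .
$$
The head $H(z)=\hat y\log K$ is linear in $z$. Since $|z^\top z'-\sigma\sigma'|\le2\tau$, replacing $z$ by $\sigma e_1$ in the kernel changes each $M_{y,a}$ by a factor of at most $e^4$.

After this replacement, a bulk anchor has kernel $K$ with the tokens of the other group, and kernel 1 with its bulk. For such an anchor,
$$
m_{y,a}\le\frac{K\beta_{-y}(t_{-y,a})+\mathbb I(b_a\ne y)}{Kt_{y,a}}.
$$
For a token anchor the two kernel values are exchanged. If $b_a=y$, then $m_{y,a}\le2/K$, because the bulk eventually has mass at least $1/2$. Otherwise we use $m_{y,a}\le1$. The token anchors have mass $t_{y,-a}+\beta_{-y}(t_{-y,-a})$. Altogether,
$$
e^{-4}M_{y,a}\le\frac{\beta_{-y}(t_{-y,a})}{t_{y,a}}+\beta_{-y}(t_{-y,-a})+\frac2K+\mathbb I(b_a\ne y)\Big(\frac1{Kt_{y,a}}+t_{y,-a}\Big). \tag{10}
$$

Note that $0<\kappa<1$. Take $t_{y,a}=K^{-u_{y,a}}$ with $u_{y,a}>0$. Then (10) gives $\rho\le K^{-\kappa+o(1)}$ provided that
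$$
\kappa+u_{y,a}\le\lambda_{-y}u_{-y,a}\ \text{ for all }y,a,\qquad u_{-b_a,a}\le1-\kappa\ \text{ and }\ u_{-b_a,-a}\ge\kappa\ \text{ for all }a. \tag{11}
$$

- If $\lambda>2$, take $b_a=a$, $u_{a,a}=\kappa$ and $u_{-a,a}=1-\kappa$. Then (11) follows from $2\kappa=\lambda(1-\kappa)$ and $1\le\lambda\kappa$.
- If $\lambda\le2$, name the labels so that $\lambda_+=\Lambda$. Take $b_a=-1$, $u_{+,a}=1-\kappa$ and $u_{-,a}=1/\lambda$, with the same token sets in both groups. Then (11) reduces to $\kappa\le1/2$ and $\kappa+1/\lambda\le\Lambda(1-\kappa)$. Both hold by the definition of $\kappa$. These predictions do not depend on $a$.

By (3), the same models have $\mathrm{RAAN}_{\rm CE}\le K^{-\kappa+o(1)}$.

**Lower bound.** Let $\nu=\mu_+\wedge\mu_-$ be the measure whose density is the minimum of the two class densities. It has mass in $(0,1]$ and the same null sets as $\bar\mu$. Consider a pair $(x_+,x_-)$, with $x_a$ regarded as a member of group $a$. Write
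$$
\hat y_a=\hat y(x_a,a),\qquad k=k_+(x_-,x_+),\qquad \zeta_{y,a}=Z_{y,a}(x_{-a})/K\in[1/K,1].
$$
The next lemma, proved afterwards, shows that conditions like (11) are necessary for every model.

**Lemma 3.** *Let the data be unbiased and $0<h\le1/2$. Outside a set of pairs of $\nu\otimes\nu$-measure at most $12\rho/h$, for all $y$ and $a$,*
$$
\beta_y(\zeta_{y,a}/2)\le h\,\zeta_{-y,a},\qquad k\le hK\zeta_{-\hat y_a,\,a},\qquad \zeta_{-\hat y_{-a},\,a}\le h. \tag{12}
$$

The classes overlap, so $\rho>0$. Take $h=\rho/\tau$. If $h>1/2$, the desired bound $\rho\ge K^{-\kappa-o(1)}$ is immediate. Otherwise call a pair *good* if it satisfies (12). The other pairs have measure at most $12\tau$, so good pairs exist for small $\tau$.

Fix a good pair and a group $a$, and write
$$
h=K^{-g},\qquad \zeta_{y,a}=K^{-u_y},\qquad k=K^\theta .
$$
Then $g>0$, $u_y\in[0,1]$, and $4\theta=\|z(x_+,+)+z(x_-,-)\|^2$.

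For every $\eta>0$, Assumption 2 and monotonicity of $\beta_y$ give a constant $c_\eta>0$ with $\beta_y(t)\ge c_\eta t^{\lambda_y+\eta}$ on $(0,1]$. Hence (12) implies
$$
g+u_{-y}\le\lambda_yu_y+o(1)\ \ (y=\pm1),\qquad u_{-\hat y_a}\le1-g-\theta,\qquad u_{-\hat y_{-a}}\ge g, \tag{13}
$$
where $o(1)$ is uniform over models and good pairs. Eliminating $u_{-y}$ between the two versions of the first inequality gives
$$
(1+\lambda_{-y})\,g\le(\lambda\Lambda-1)\,u_y+o(1). \tag{14}
$$

*Suppose $\hat y_+=\hat y_-$.* With $y=-\hat y_a$, (13) gives $g\le u_y\le1-g-\theta$. Together with (14) and $\lambda_{-y}\ge\lambda$, this yields
$$
g\le(1-\theta)\,\kappa_{=}+o(1),\qquad \kappa_{=}:=\min\Big\{\frac12,\ \frac{\lambda\Lambda-1}{\lambda\Lambda+\lambda}\Big\}. \tag{15}
$$

*Suppose $\hat y_+\ne\hat y_-$.* Choose $a$ so that $y=-\hat y_a$ has $\lambda_y=\lambda$. Then $u_y\le1-g-\theta$ and $u_{-y}\ge g$, so $2g\le\lambda(1-g-\theta)+o(1)$. Together with (14), where now $\lambda_{-y}=\Lambda$, this yields
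$$
g\le(1-\theta)\,\kappa_{\ne}+o(1),\qquad \kappa_{\ne}:=\min\Big\{\frac\lambda{\lambda+2},\ \frac{\lambda\Lambda-1}{\lambda\Lambda+\Lambda}\Big\}. \tag{16}
$$

Both $\kappa_=$ and $\kappa_{\ne}$ are at most $\kappa$. Thus $g\le\kappa+o(1)$, and $\rho=\tau K^{-g}\ge K^{-\kappa-o(1)}$. With (2) and the construction, this proves the formula for $\mathrm{RAAN}^*$ for both losses, as well as part (d).

**Structure of rate-optimal families.** By (2) and the lower bound, a rate-optimal family for either loss has $g\to\kappa$. By absolute continuity, a pair drawn from $\bar\mu\otimes\bar\mu$ is good with probability tending to one.

By (15) and (16), $\theta\to0$ uniformly on good pairs. Hence $\mathbb E\|z(x_+,+)+z(x_-,-)\|^2\to0$. Choose $x_-^*$ for which the expectation over $x_+$ is at most this average, and put $v_\tau=-z(x_-^*,-)$. Then $\mathbb E\|z(x,+)-v_\tau\|^2\to0$. The triangle inequality gives $\mathbb E\|z(x,-)+v_\tau\|^2\to0$, which proves (a).

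Let $p_a=\bar\mu(\hat y(x,a)=+1)$. If $\lambda>2$, then $\kappa_=<\kappa$, so good pairs eventually have different predictions. Thus $p_+p_-+(1-p_+)(1-p_-)\to0$. This forces $(p_+,p_-)$ to approach $\{(1,0),(0,1)\}$, which proves (b).

If $\lambda<\min\{2,\Lambda\}$, each entry of the minimum in (16) is strictly smaller than the corresponding entry in (15). So $\kappa_{\ne}<\kappa$, and good pairs eventually have equal predictions. Then $(p_+,p_-)$ approaches $\{(0,0),(1,1)\}$, which proves (c). ∎

#### A.4.1 Proof of Lemma 3

For each $a$, consider the three nonnegative functions of the pair
$$
(m_{+,a}+m_{-,a})(x_{-a}),\qquad \frac{k}{K\zeta_{-\hat y_a,a}},\qquad \zeta_{-\hat y_{-a},a}.
$$
We integrate them against $\nu\otimes\nu$, using $\nu\le\mu_y$ for both $y$.

- The first has integral at most $\sum_yM_{y,a}$.
- The second equals $\sum_y k\,\mathbb I(\hat y_a\ne y)/Z_{y,a}(x_{-a})$, so its integral is also at most $\sum_yM_{y,a}$.
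- The third has integral at most $\sum_yJ_{y,a}/K\le\sum_yM_{y,-a}$, by Lemma 1(b).

The six integrals sum to at most $12\rho$. By Markov's inequality, all six functions are at most $h$ outside a set of measure at most $12\rho/h$. This gives the last two inequalities of (12).

For the first, use the test $\psi(x)=K^{-1}k_a(x_{-a},x)\,\mathbb I(\hat y(x,a)=y)$, which takes values in $[0,1]$. With $m_{\pm,a}$ evaluated at $x_{-a}$,
$$
\int\psi\,d\mu_y=(1-m_{y,a})\,\zeta_{y,a}\ge\frac{\zeta_{y,a}}2,\qquad\int\psi\,d\mu_{-y}=m_{-y,a}\,\zeta_{-y,a}\le h\,\zeta_{-y,a}.
$$
The claim follows from the definition of $\beta_y$. ∎

### A.5 Proof of Corollary 1

(a) Let $\lambda_y$ be as stated. Constant tests give $\beta_y(t)\le t$. By Gaussian tail asymptotics, a half-space with normal $w$ and $\mu_y$-measure $t$ has $\mu_{-y}$-measure $t^{\,w^\top\Sigma_yw/w^\top\Sigma_{-y}w+o(1)}$. Hence $\beta_y(t)\le t^{\lambda_y+o(1)}$.

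Conversely, let $p>\lambda_y$ and $q=p/(p-1)$. For $0\le\psi\le1$, Hölder's inequality gives
$$
\int\psi\,d\mu_y\le\Big(\int\psi\,d\mu_{-y}\Big)^{1/p}\Big(\int\Big(\frac{d\mu_y}{d\mu_{-y}}\Big)^qd\mu_{-y}\Big)^{1/q}.
$$
The last integral is finite, because
$$
q\Sigma_y^{-1}-(q-1)\Sigma_{-y}^{-1}=(q-1)\big(p\Sigma_y^{-1}-\Sigma_{-y}^{-1}\big)\succ0 .
$$
Thus $\beta_y(t)\ge c_pt^p$ for some $c_p>0$, and $\beta_y(t)=t^{\lambda_y+o(1)}$. Since $\Sigma_+\neq\Sigma_-$, we have $\Lambda>1$, so Assumption 2 holds.

(b) Let $Q$ be the standard normal tail function. By the Neyman–Pearson lemma, both $\beta_y$ equal $\beta(t)=Q(Q^{-1}(t)+D)$. As $u\to\infty$, $Q(u+D)/Q(u)=e^{-Du+O(1)}$. Therefore
$$
\log\frac{t}{\beta(t)}=(D+o(1))\sqrt{2\log(1/t)}\qquad(t\to0). \tag{17}
$$
For the upper bound, use (10) with $b_a=-1$ and all $t_{y,a}=K^{-1}\exp(\tau^{-3/4})$. The first term is $\exp(-(2D+o(1))/\sqrt\tau)$, and the other terms are smaller. Inequality (3) gives the same bound for cross-entropy.

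For the lower bound, apply Lemma 3 with $h=\rho/\tau$. The case $h>1/2$ is again immediate. For a good pair, fix $a$ and choose $y$ with $\zeta:=\zeta_{y,a}\ge\zeta_{-y,a}$. By (12), $\zeta/2\ge k/K$ and $h\ge\beta(\zeta/2)/\zeta$.

Scaling down a test shows that $\beta(t)/t$ is nondecreasing. Hence $2h\ge\beta(k/K)/(k/K)$. By (17) and this monotonicity, for every $\eta>0$ there is $C_\eta$ such that
$$
\log\frac t{\beta(t)}\le(D+\eta)\sqrt{2\log(1/t)}+C_\eta\qquad\text{on }(0,1].
$$
Since $\log(K/k)=2(1-\theta)/\tau$, we obtain, uniformly over models and good pairs,
$$
\sqrt\tau\,\log(1/\rho)\le2D\sqrt{1-\theta}+o(1).
$$
With (2), this proves the formula for $\mathrm{RAAN}^*$. For a rate-optimal family it also forces $\theta\to0$ uniformly on good pairs. The conclusion of Theorem 4(a) follows as in A.4. ∎
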